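\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Exh}{\widehat{\mathcal{E}}}
\newcommand{\wh}{\widehat{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{\textbf{Margin pursuit under arbitrary input tails}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Margin pursuit (Holland, 2018) trains a linear classifier by gradient descent on a Catoni-type margin loss. Its risk bound requires sub-Gaussian gradients and carries a factor of the dimension. Whether that factor can be removed without worsening the optimization error was left open. We remove it, and we replace the sub-Gaussian assumption by finiteness of the mean. The sample is reweighted once, in nearly linear time and without using the labels. Gradient descent then converges linearly, up to a statistical error given by an explicit modulus of the input distribution, even if an adversary has replaced part of the sample. Under a finite variance the error is sub-Gaussian and dimension-free. Under $p$th moments with $1<p\le 2$ it scales as $((d_0+\log\delta^{-1}+o)/n)^{2-2/p}$, where $d_0$ is an effective dimension and $o$ is the number of corrupted examples. We prove matching lower bounds for these moment classes, and show that the optimized modulus cannot be improved for any tail profile.
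\end{abstract}

\section{Introduction}

A risk bound is most useful when it describes the output of a program that can be run, on data of the kind that is collected. The two requirements tend to conflict. Estimators with sharp guarantees under heavy tails are often defined by intractable min-max problems, while analyses of gradient methods usually pay for heavy tails through the dimension or the confidence level.

We study this conflict in binary classification. An example consists of an input $x\in\RR^d$ and a label $y\in\{-1,1\}$, and the linear classifier $w$ has margin $y\ip{w}{x}$. Holland \cite{holland} proposed to draw the margins toward a level $\gamma>0$ by gradient descent on the loss
\[
\varphi(t)=s^2\rho\Big(\frac{\gamma-t}{s}\Big),\qquad
\rho(t)=\begin{cases}t^2/2-t^4/24,&|t|\le\sqrt2,\\ \tfrac{2\sqrt2}{3}|t|-\tfrac12,&|t|>\sqrt2,\end{cases}
\]
where $s>0$ is a scale. The main theorem of that paper bounds the excess of the surrogate risk $R_\varphi(w)=\E\varphi(y\ip{w}{x})$ by a geometrically decaying optimization error plus a statistical error, and then passes to the classification error by calibration.

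That theorem leaves two matters unresolved. Its statistical error contains a factor $d$ from a covering argument, and Holland asks whether some procedure avoids this factor with the same optimization error. It also assumes sub-Gaussian gradients, although the risk is finite as soon as $\E\|x\|<\infty$. Much has since been learned about optimization under heavy tails (section \ref{sec:related}). We know of no efficient procedure for this problem that attains the optimal error when the inputs have no variance, nor of one whose guarantee is sharp for general tails.

\paragraph{Our contributions}
We keep the loss and the gradient iteration, and give example $i$ a weight of the form $\exp(-x_i^TBx_i)$. The matrix $B$ and the step size are computed from the inputs and one integer $m$, which limits how much of the sample may be discarded.
\begin{itemize}
\item For every input distribution with a finite mean, the iterates converge linearly to excess surrogate risk $O(s^2\omega(m)^2/\kappa)$, where $\kappa$ is the curvature and $\omega$ is an explicit tail modulus. This holds with probability $1-4e^{-m}$, against $m$ adversarial replacements, at every sample size (Theorem \ref{thm:main}).
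\item With finite variance this answers Holland's question affirmatively. Without it, we obtain dimension-free rates with no superfluous logarithms (Corollary \ref{cor:moments}).
\item Optimized over $m$, the bound is sharp for every tail profile. At confidence levels beyond $1-e^{-d}$ it is sharp for every individual input distribution (Theorem \ref{thm:profile}). Each of its terms is necessary under moment assumptions (Theorem \ref{thm:lower}).
\end{itemize}

\section{Algorithm introduction}

We first describe the available guarantees, and then our procedure.

\subsection{Related work}\label{sec:related}

Write $v=\E\|x\|^2$ and $\sigma^2=\|\E xx^T\|$. Holland \cite{holland} assumes that $R_\varphi$ is $\kappa$-strongly convex on a compact set $\W$, that its gradient vanishes at some $w^*\in\W$, and that the loss gradients are sub-Gaussian. With step size $\alpha<2/(\kappa+v)$ and $\beta=2\kappa v/(\kappa+v)$, the bound obtained there for the excess surrogate risk after $T$ steps is
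\begin{equation}\label{eq:holland}
(1-\alpha\beta)^T\,v\,\|\wh_{(0)}-w^*\|^2+O\left(\frac{v^3+s^2v^2d\log(n/\delta)}{\kappa^2n}\right)
\end{equation}
with probability $1-2\delta$.

Later gradient methods need only second moments. Robust gradient estimation \cite{prasad} and confidence boosting \cite{davis} give errors proportional to $v\log(\delta^{-1})/n$. For clipped stochastic gradient descent, Das et al.\ \cite{das} reduce this factor to
\[
\frac{v+\sigma\sqrt v\,\log(\delta^{-1}\log n)}{n},
\]
which still exceeds the sub-Gaussian benchmark $(v+\sigma^2\log\delta^{-1})/n$ of \cite{lm}. Under $p$th moments, the analysis of clipping by Liu \cite{liu} has a confidence term of order $(\sqrt{d_0}\log(\delta^{-1})/n)^{2-2/p}$, with $d_0$ as in (\ref{eq:moments}) below. These methods apply to more general objectives than ours. For margin losses we remove the factor $\sqrt{d_0}$ and allow corruption. On the statistical side, median-of-means estimators for Lipschitz convex losses \cite{chinot} and trimmed means \cite{or} separate complexity from confidence, but they come without polynomial-time algorithms.

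Our method belongs to the family of spectral filters. The closest work is by Pensia, Jog and Loh \cite{pjl}, from whom we take the plan of filtering the inputs once and then minimizing a Huber-type loss. They assume a linear model with independent noise, bounded fourth moments and $n\gtrsim d\log d$. Filtering under bounded covariance has also been applied to Lipschitz losses \cite{sever} and to Lipschitz functions of projections \cite{nietert}, with dimension-dependent sample sizes.

More is known for mean estimation. Diakonikolas, Kane and Pensia \cite{dkp} prove that filters are sub-Gaussian up to a logarithm, and exactly so after averaging in blocks. The log-free form of the underlying stability property is studied by Oliveira, Rico and Thompson \cite{ort}. Cherapanamjeri et al.\ \cite{ctbj} give an efficient and optimal estimator under weak $p$th moments, and Dang et al.\ \cite{dang} obtain distribution-by-distribution optimality in one dimension. The usual ways of using a mean estimator within gradient descent require either fresh data at every step or a bound that is uniform over $\W$. The latter is the origin of $d$ in (\ref{eq:holland}).

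Several of our tools are borrowed. Matrix-valued outlier scores and their random sketches appear in \cite{dhl}, and scores based on matrix powers, with a trace potential, in \cite{jlt,dkpp}. Gaussian rounding of such matrices is used in \cite{dl}, and PAC-Bayesian bounds with Gaussian perturbations in \cite{cg}. Linear convergence up to statistical precision is the viewpoint of \cite{anw}. What we add is an analysis of the filter that needs no variance, and its consequences for the risk.

\subsection{Proposed algorithm}

Fix an integer budget $m\ge1$. Let $\I$ index the examples that remain after deleting the $4m$ inputs of largest norm, and put $Q=\max_{i\in\I}\|x_i\|$, with $Q=0$ if $\I$ is empty. For $B\succeq0$ define weights, a weighted second moment matrix, and the weight lost:
\[
a_i(B)=I\{i\in\I\}\,e^{-x_i^TBx_i},\qquad
A(B)=\frac1n\sum_{i=1}^na_i(B)\,x_ix_i^T,\qquad
D(B)=\sum_{i\in\I}\big(1-a_i(B)\big).
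\]
We enlarge $B$ in the directions where $A(B)$ is large. Let $q$ be the smallest even integer with $q\ge\log_2(2d)$. For $A\ne0$ put $U^\circ=A^q/\tr A^q$. Call $U\succeq0$ \emph{admissible} for $A$ if $\tr U=1$ and
\[
\tfrac12\,x_i^TU^\circ x_i\le x_i^TUx_i\le2\,x_i^TU^\circ x_i\qquad\text{for all }i\in\I .
\]
The choice $U=U^\circ$ gives a deterministic algorithm.

\bigskip
\noindent\begin{minipage}{\textwidth}
\hrule\smallskip
\textbf{Algorithm 1} Weighted margin pursuit.
\smallskip\hrule\smallskip
\textbf{input:} $(x_1,y_1),\dots,(x_n,y_n)$\\
\textbf{parameters:} $\wh_{(0)}\in\W$, $\gamma>0$, $s>0$, budget $m$\\
\textbf{weighting:} If $Q=0$, return $\wh_{(0)}$. Otherwise set $B=0$ and repeat:
\begin{enumerate}
\item Take $U$ admissible for $A(B)$ and let $g(\eta)=\tr\big(UA(B+\eta U)\big)$. If $g(0)\le Q^2/n$, exit.
\item Let $\eta$ be the smallest of the numbers $2^l/Q^2$, $l=0,1,\dots$, with $g(\eta)\le g(0)/2$.
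\item If $D(B+\eta U)>14m$, exit. Otherwise $B\gets B+\eta U$.
\end{enumerate}
Set $a_i=a_i(B)$ and $\alpha=1/(4g(0))$, using the last $g$.\\
\textbf{descent:} For $t=0,\dots,T-1$, with $\Pi_\W$ the Euclidean projection onto $\W$,
\[
\wh_{(t+1)}\gets\Pi_\W\Big(\wh_{(t)}+\frac{s\alpha}{n}\sum_{i=1}^na_i\,\rho'\Big(\frac{\gamma-y_i\ip{\wh_{(t)}}{x_i}}{s}\Big)y_ix_i\Big).
\]
\hrule
\end{minipage}
\medskip

\begin{rmk}[Cost]\label{rmk:cost}
The algorithm is told neither the curvature nor any moment. The weighting takes $O(\log(2d)\log(2n))$ rounds. With a randomized choice of $U$, admissible in all rounds except with probability $\delta$, it costs $O(nd\log^3(2nd)\log(2nd/\delta))$ arithmetic operations (see section \ref{sec:proofs}). This is the cost of polylogarithmically many gradient evaluations.
\end{rmk}

\section{Theoretical analysis}

\paragraph{Notation}
We assume $0<\E\|x\|<\infty$ throughout, and write $z=yx$. The clean sample $(x_i^\circ,y_i^\circ)$, $i\le n$, consists of independent copies of $(x,y)$. An adversary who sees the whole clean sample replaces at most $o$ examples, and the learner receives the result, $(x_i,y_i)$, $i\le n$. The setting of \cite{holland} has $o=0$. Matrix norms are spectral, and $\clip$ denotes truncation to $[-1,1]$. The loss $\varphi$ is convex and $s$-Lipschitz, with $\varphi''\le1$. Our upper bounds on the surrogate risk use no other property of it.

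\paragraph{A modulus for the input tails}
Put $\Phi(t)=\min\{t^2,|t|\}$. We measure the tails along directions and in norm by
\begin{align*}
\tau_1(m)&=\inf\Big\{\tau>0:\ \sup_{\|u\|=1}\E\,\Phi\Big(\frac{\ip{u}{x}}{\tau}\Big)\le\frac mn\Big\},\\
\tau_2(m)&=\inf\Big\{\tau>0:\ \E\min\Big\{\frac{\|x\|^2}{m\tau^2},1\Big\}\le\frac mn\Big\}.
\end{align*}
Functionals of the first kind are classical in the study of sums of independent variables \cite{latala}. Set
\[
\omega_j(m)=\frac mn\,\tau_j(m),\qquad \omega(m)=\max\{\omega_1(m),\omega_2(m)\},\qquad \tau(m)=\frac nm\,\omega(m).
\]
By continuity and compactness of the sphere, $0<\tau_1(m)<\infty$, and at $\tau_1(m)$ the first expectation equals $m/n$ for some unit $u$. Both defining inequalities hold at $\tau(m)$.

\begin{prop}[Size of the modulus]\label{prop:modulus}
\leavevmode
\begin{enumerate}
\item For a fixed distribution, $\omega(m)\to0$ whenever $m/n\to0$.
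\item If $m\ge d$, then $\omega(m)\le4\omega_1(m)$.
\item Let $1<p\le2$, and suppose that $\sigma,d_0>0$ satisfy
\begin{equation}\label{eq:moments}
\sup_{\|u\|=1}\E|\ip{u}{x}|^p\le\sigma^p,\qquad \E\|x\|^p\le\big(\sigma\sqrt{d_0}\big)^p .
\end{equation}
Then $\omega_1(m)\le\sigma(m/n)^{1-1/p}$ by the first inequality, and $\omega_2(m)\le\sigma\sqrt{d_0/m}\,(m/n)^{1-1/p}$ by the second.
\end{enumerate}
\end{prop}

\paragraph{The weighted sample}
Write $A$ for the final value of $A(B)$. When $Q=0$ we use the conventions $B=0$ and $1/\alpha=0$.

\begin{prop}[Weights and step size]\label{prop:weights}
On any input, the weighting ends within $8(q+1)\log n+2$ rounds, with
\[
\sum_{i=1}^n(1-a_i)\le18m,\qquad \|A\|\le1/\alpha\le4\|A\|.
\]
There is an event $\mathcal G$ of probability at least $1-2e^{-m}$, determined by the clean sample, on which any corruption with $o\le m$ leads to
\[
Q^2\le m\,\tau(m)^2,\qquad \|A\|\le160\,\frac mn\,\tau(m)^2 .
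\]
\end{prop}

\begin{rmk}
The population second moment may be infinite, so $A$ cannot be compared with it. We use instead that $e^{-x^TBx}$ is a Gaussian characteristic function. The lost weight is therefore an average of bounded functions of one-dimensional projections, and one PAC-Bayesian inequality gives $D(B)\le7m+5m\tau(m)^2\tr B$ for all $B$ at once. If $\|A\|$ stayed large, the algorithm would lose weight faster than this allows.
\end{rmk}

\begin{lem}[Local error bound]\label{lem:local}
Fix $\bar w\in\RR^d$, $r>0$ and $k\ge1$, and put $f_w(z)=\varphi(\ip{w}{z})-\varphi(\ip{\bar w}{z})$. There is an event of probability at least $1-e^{-km}$, determined by the clean sample, on whose intersection with $\mathcal G$ any corruption with $o\le m$ leads to
\[
\sup_{\|w-\bar w\|\le r}\Big(\E f_w(z)-\frac1n\sum_{i=1}^na_if_w(z_i)\Big)\le71\,k\,s\,\omega(m)\,r .
\]
\end{lem}

This lemma compares loss values around one point. We never need the empirical gradient to be uniformly accurate, and so no covering of $\W$ enters.

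\paragraph{Classification-calibrated loss}
Let $R(w)$ be the misclassification probability. Let $R^{\mathrm B}$ and $R_\varphi^{\mathrm B}$ be the infima of the two risks over all measurable scoring rules. Since $\varphi$ is convex and nonnegative with $\varphi'(0)<0$, Theorems 1 and 2 of \cite{bjm} give
\begin{equation}\label{eq:calib}
\Psi_{s,\gamma}\big(R(w)-R^{\mathrm B}\big)\le R_\varphi(w)-R_\varphi^{\mathrm B},
\end{equation}
where $\Psi_{s,\gamma}(b)=\varphi(0)-\inf_t\{\frac{1+b}2\varphi(t)+\frac{1-b}2\varphi(-t)\}$ is the increasing transform studied in \cite{holland}.

\begin{rmk}[The reference risk]\label{rmk:reference}
In \cite{holland}, (\ref{eq:calib}) is applied with both infima taken over the linear class. That is valid when the class attains $R_\varphi^{\mathrm B}$, but not in general. Take $d=1$, $\gamma=1$, $s=4$, $\W=[-1,1]$, and let $z$ equal $1$ or $-3$ with probabilities $2/3$ and $1/3$. The gradients are sub-Gaussian, $R_\varphi$ is strongly convex on $\W$, and $R_\varphi'(-1)<0<R_\varphi'(0)$. Thus all $w$ near the minimizer are negative and have error $2/3$, whereas $w=1$ has error $1/3$. We therefore compare surrogate bounds with (\ref{eq:holland}), and keep the approximation error explicit when passing to $R$.
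\end{rmk}

\paragraph{Assumptions and risk bounds, with discussion}
Let $w^*$ minimize $R_\varphi$ over $\W$, and write $\Ex(w)=R_\varphi(w)-R_\varphi(w^*)$. Besides the finite mean, we use the following.
\begin{itemize}
\item[B0.] $\W$ is convex and compact, with diameter $\Delta$.
\item[B1.] For some $\kappa>0$, $\Ex(w)\ge\frac\kappa2\|w-w^*\|^2$ for all $w\in\W$.
\end{itemize}
Strong convexity implies B1. The gradient need not vanish at $w^*$, and nothing is assumed about how the labels depend on the inputs.

\begin{thm}\label{thm:main}
Assume B0 and B1. Run Algorithm 1 with a budget $m\ge\max\{o,1\}$, and put $\Lambda=640\,n\,\omega(m)^2/m$. With probability at least $1-4e^{-m}$, for all $T\ge1$,
\begin{equation}\label{eq:main}
\Ex(\wh_{(T)})\le\Lambda\Big(1+\frac{\kappa}{2\Lambda}\Big)^{1-T}\|\wh_{(0)}-w^*\|^2+C\,\frac{s^2\,\omega(m)^2}{\kappa},
\end{equation}
where $C=2\cdot10^5$. Under B0 alone, with the same probability,
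\begin{equation}\label{eq:slow}
\Ex(\wh_{(T)})\le\frac{\Lambda\|\wh_{(0)}-w^*\|^2}{2T}+71\,s\,\omega(m)\,\Delta .
\end{equation}
In either case $\Psi_{s,\gamma}(R(\wh_{(T)})-R^{\mathrm B})$ is at most the right-hand side plus $R_\varphi(w^*)-R_\varphi^{\mathrm B}$.
\end{thm}

Both bounds increase with $\omega(m)$, so Proposition \ref{prop:modulus} can be substituted directly.

\begin{cor}\label{cor:moments}
Under B0 and B1, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item Let $v=\E\|x\|^2<\infty$, $\sigma^2=\|\E xx^T\|$ and $m=\lceil\max\{o,\log(4/\delta)\}\rceil$. Then (\ref{eq:main}) holds with $\Lambda=640\max\{\sigma^2,v/m\}$ and statistical error
\[
O\left(\frac{s^2}{\kappa}\cdot\frac{v+\sigma^2(\log(4/\delta)+o)}{n}\right).
\]
\item Under (\ref{eq:moments}), let $m=\lceil\max\{d_0,o,\log(4/\delta)\}\rceil$. Then (\ref{eq:main}) holds with $\Lambda=640\sigma^2(n/m)^{2/p-1}$ and statistical error
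\[
O\left(\frac{s^2\sigma^2}{\kappa}\Big(\frac{d_0+\log(4/\delta)+o}{n}\Big)^{2-2/p}\right).
\]
If only the first inequality of (\ref{eq:moments}) is assumed, this holds with $d_0=d$ and $4\sigma$ in place of $\sigma$.
\end{enumerate}
The implied constants are absolute.
\end{cor}

\begin{rmk}[Comparison with (\ref{eq:holland})]
Part 1 applies under the assumptions of \cite{holland}. The optimization error in (\ref{eq:holland}) needs of order $v/\kappa$ steps to halve. Ours needs of order $\max\{\sigma^2,v/m\}/\kappa$, which is no larger up to an absolute constant. The statistical error is smaller by a factor of order at least $dv/\kappa$. This is at least $d^2$ when $\W$ has interior points, since then $\kappa I\preceq\nabla^2R_\varphi\preceq\E xx^T$. We have not tried to optimize the absolute constants.
\end{rmk}

\section{Optimality analysis}

We now show that the statistical error cannot be reduced, however much computation is allowed. A learner is any rule, possibly randomized, with output $\wh\in\W$. A labeling is a conditional law of $y$ given $x$. Below, $c>0$ is an absolute constant.

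\paragraph{Arbitrary tails}
Say that an input distribution $P'$ has \emph{no heavier tails} than $P$ if its moduli $\omega_1$ and $\omega_2$ are each at most those of $P$, for all $m$ and $n$.

\begin{thm}\label{thm:profile}
Let $\gamma\ge s$. Fix an input distribution $P$, a sample size $n$ and an integer $k\ge5$, and put $\omega^*=\inf_{m\ge k}\omega(m)$. There is an input distribution $P'$ with no heavier tails than $P$, and for every sufficiently large $\kappa$ a ball $\W$, with the following property. For every learner, some labeling of $P'$ satisfies B1 and gives, on uncorrupted data,
\[
\Prob\Big\{\Ex(\wh)\ge c\,\frac{s^2(\omega^*)^2}{\kappa}\Big\}>4e^{-k}.
\]
If $\omega(k)\le4\omega_1(k)$, and in particular if $k\ge d$, one can take $P'=P$.
\end{thm}

Theorem \ref{thm:main}, with a near-optimal $m\ge k$, gives the reverse bound for all $P'$ with no heavier tails than $P$. For $k\ge\max\{d,5\}$, the modulus in (\ref{eq:main}) thus cannot be improved at any single input distribution, even by a learner who knows it.

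\paragraph{Moment classes}
In Theorem \ref{thm:profile}, the curvature comes from the boundary of a small ball. The next result has a strongly convex risk, as in \cite{holland}, and covers all $s$ and $\gamma$.

\begin{thm}\label{thm:lower}
Fix $d\ge1$, $1<p\le2$, $s,\gamma,\kappa>0$ and $\sigma^2\ge4\kappa$. There are a box $\W$ and a number $c_0>0$, depending on these parameters, such that the following holds whenever $\delta<1/4$ and $d+\log\delta^{-1}+o\le c_0n$. For every learner there are a distribution and an adversary such that (\ref{eq:moments}) holds with $d_0=d$, $R_\varphi$ is $\kappa$-strongly convex on $\W$, and
\[
\Prob\Big\{\Ex(\wh)\ge c\,\frac{s^2\sigma^2}{\kappa}\Big(\frac{d+\log\delta^{-1}+o}{n}\Big)^{2-2/p}\Big\}>\delta .
\]
\end{thm}

In particular, the statistical cost of a large scale $s$, noted in \cite{holland}, is unavoidable under these moment conditions.

\section{Concluding remarks}

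One reweighting of the inputs lets margin pursuit keep its linear convergence and reach an optimal statistical error, with no assumption on the tails beyond a finite mean. The optimality statements concern the surrogate risk. We do not claim that the passage to classification error through $\Psi_{s,\gamma}$ is sharp, and we have not evaluated the method numerically. For $p<2$, the best budget depends on the effective dimension $d_0$. Choosing it from corrupted data is a natural next step.

\section{Technical appendix}

\subsection{Preliminaries}

For $b\ge0$ and $t\in\RR$, the definition of $\Phi$ gives
\begin{equation}\label{eq:Phi}
\Phi(b)\Phi(t)\le\Phi(bt)\le\max\{b,b^2\}\Phi(t).
\end{equation}
Each of $1-\cos t$, $\min\{t^2,1\}$ and $(|t|-1)_+$ is at most $\Phi(t)$. Also $(|t|-1)_+\le t^2/4$. If $\theta\sim N(0,2M)$, then $\E_\theta\cos\ip{\theta}{\xi}=e^{-\xi^TM\xi}$. We further use the following standard facts.

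\begin{enumerate}
\item[F1.] (Bousquet \cite{bousquet}.) Let $Z=\sup_f(\E f-n^{-1}\sum_if(z_i^\circ))$ over a separable class with $|f|\le1$ and $\E f^2\le V$. With probability at least $1-e^{-t}$,
\[
Z\le2\E Z+\sqrt{2Vt/n}+8t/(3n).
\]
\item[F2.] (Symmetrization and contraction \cite[Ch.~11]{blm}.) With independent uniform signs $\varsigma_i$, we have $\E Z\le2\E\sup_fn^{-1}\sum_i\varsigma_if(z_i^\circ)$. For fixed vectors $\xi_i$ and $1$-Lipschitz functions $\phi_i$ vanishing at zero, $\E\sup_{\|u\|\le1}\sum_i\varsigma_i\phi_i(\ip{u}{\xi_i})\le(\sum_i\|\xi_i\|^2)^{1/2}$.
\item[F3.] (\cite[Lemma 2.3]{bt}.) Let $F$ be convex with $(1/\alpha)$-Lipschitz gradient, and let $w^+=\Pi_\W(w-\alpha\nabla F(w))$. For all $u\in\W$,
\[
F(w^+)-F(u)\le\big(\|w-u\|^2-\|w^+-u\|^2\big)/(2\alpha).
\]
\item[F4.] (Le Cam; see \cite[Ch.~2]{tsybakov}.) The two error probabilities of a test between $P_0$ and $P_1$ sum to at least $1-\mathrm{TV}(P_0,P_1)\ge\frac12(\int\sqrt{dP_0\,dP_1})^2$.
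\item[F5.] (See \cite{jlt}.) If $0\preceq A'\preceq A$, then $\tr (A')^{q+1}\le\tr(A^qA')$. Indeed, for a unit eigenvector $u$ of $A'$ with eigenvalue $\lambda$, Jensen's inequality gives $u^TA^qu\ge(u^TAu)^q\ge\lambda^q$. Multiply by $\lambda$ and sum over an eigenbasis.
\end{enumerate}

\subsection{Proofs of results in the main text}\label{sec:proofs}

We write $\epsilon=m/n$.

\begin{proof}[Proof of Proposition \ref{prop:modulus}]
For part 1, fix $\zeta>0$ and take $\tau=\zeta/\epsilon\to\infty$. Both defining expectations are at most
\[
\E\Phi(\|x\|/\tau)=\tau^{-1}\E\min\{\|x\|^2/\tau,\|x\|\}.
\]
By dominated convergence this is eventually below $\zeta/\tau=\epsilon$, and then $\omega(m)\le\zeta$.

For part 2, let $\xi=x/\tau_1(m)$ and $\theta\sim N(0,I/(8m))$, so that $\E\|\theta\|^2\le1/8$. Using $\min\{t,1\}\le2(1-e^{-t})$ for $t\ge0$ and (\ref{eq:Phi}),
\[
\E\min\Big\{\frac{\|\xi\|^2}{16m},1\Big\}\le2\E\big(1-\cos\ip{\theta}{\xi}\big)\le2\epsilon\,\E\big(\|\theta\|+\|\theta\|^2\big)\le2\epsilon\Big(\frac1{\sqrt8}+\frac18\Big)\le\epsilon .
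\]
Hence $\tau_2(m)\le4\tau_1(m)$.

Part 3 follows by inserting $\min\{t^2,1\}\le\Phi(t)\le|t|^p$ into the definitions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weights}]
\emph{Step 1: one round.} The deterministic claims are trivial if $Q=0$, so let $Q>0$. In this step $A=A(B)$ denotes the current matrix. H\"older's inequality gives $\tr A^q\le d^{1/(q+1)}(\tr A^{q+1})^{q/(q+1)}$, and so $\tr(U^\circ A)\ge d^{-1/(q+1)}\|A\|\ge\|A\|/2$. Since $A$ is a nonnegative combination of the $x_ix_i^T$ with $i\in\I$, admissibility yields
\begin{equation}\label{eq:g0}
\|A\|/4\le g(0)\le\|A\| .
\end{equation}
This proves the claim about $\alpha$. The total lost weight is at most $4m+14m$ by construction.

With $t_i=x_i^TUx_i$, which lies in $[0,Q^2]$ for $i\in\I$,
\[
g(\eta)=\frac1n\sum_{i\in\I}a_i(B)\,t_ie^{-\eta t_i}=\frac1n\,\frac{d}{d\eta}D(B+\eta U).
\]
Thus $g$ is nonincreasing and $g(\eta)\le1/(e\eta)$. As $g(0)>Q^2/n$ in line 2, the search there ends with $l\le\lceil\log_2n\rceil$. The selected $\eta$ satisfies $g(\eta/2)>g(0)/2$. For $l\ge1$ this is minimality, and for $l=0$ it follows from $g(1/(2Q^2))\ge e^{-1/2}g(0)$. Integrating over $[0,\eta/2]$ and using (\ref{eq:g0}),
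\begin{equation}\label{eq:gain}
D(B+\eta U)-D(B)\ge n\eta\,g(0)/4\ge n\eta\|A\|/16 .
\end{equation}

Let $A'=A(B+\eta U)$. The matrix $A-A'$ is also a nonnegative combination of the $x_ix_i^T$ with $i\in\I$, so
\[
\tr\big(U^\circ(A-A')\big)\ge\tfrac12\tr\big(U(A-A')\big)\ge\tfrac14\tr(UA)\ge\tfrac18\tr(U^\circ A).
\]
By F5, $\tr(A')^{q+1}\le\frac78\tr A^{q+1}$. Initially $\tr A^{q+1}\le(\tr A)^{q+1}\le Q^{2(q+1)}$. After $\lceil8(q+1)\log n\rceil$ updates we would have $\|A\|\le Q^2/n$, and line 1 would exit. This bounds the number of rounds.

\emph{Step 2: the event $\mathcal G$.} Write $\tau=\tau(m)$, $\xi=x/\tau$ and $\xi_i=x_i^\circ/\tau$. We have $\Prob\{\|\xi\|^2>m\}\le\epsilon$. The number $N$ of indices with $\|\xi_i\|^2>m$ therefore satisfies $\E e^N\le e^{(e-1)m}$, and $N\le3m$ except with probability $e^{-m}$. In that case at most $4m$ observed inputs have squared norm above $m\tau^2$, so $Q^2\le m\tau^2$.

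Next let $F_\theta(\xi)=(1-\cos\ip{\theta}{\xi})/2\in[0,1]$, and put
\[
H(\theta)=\sum_{i=1}^nF_\theta(\xi_i)-(e-1)\,n\,\E F_\theta(\xi).
\]
Since $e^t\le1+(e-1)t$ on $[0,1]$, we have $\E e^{H(\theta)}\le1$. Let $\nu_0=N(0,2I/m)$. By Markov's inequality, $\int e^Hd\nu_0\le e^m$ except with probability $e^{-m}$. Let $\mathcal G$ be the event that this holds and $N\le3m$. On $\mathcal G$, the Donsker--Varadhan inequality gives
\begin{equation}\label{eq:pac}
\int H\,d\nu\le\mathrm{KL}(\nu\,\|\,\nu_0)+m\qquad\text{for every probability measure }\nu .
\end{equation}

\emph{Step 3: lost weight, uniformly in $B$.} For $M\succeq0$ take $\nu=N(0,2I/m+2M)$. Then
\[
\mathrm{KL}(\nu\,\|\,\nu_0)=\tfrac12\big(m\tr M-\log\det(I+mM)\big)\le\tfrac12m\tr M .
\]
Also $2\int F_\theta(\xi)\,d\nu=1-\exp(-\|\xi\|^2/m-\xi^TM\xi)$, whence
\[
1-e^{-\xi^TM\xi}\le2\int F_\theta(\xi)\,d\nu\le\min\{\|\xi\|^2/m,1\}+1-e^{-\xi^TM\xi}.
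\]
With $\theta'\sim N(0,2M)$ independent of $\xi$, (\ref{eq:Phi}) gives
\[
\E\big(1-e^{-\xi^TM\xi}\big)=\E\big(1-\cos\ip{\theta'}{\xi}\big)\le\epsilon\,\E\big(1+\|\theta'\|^2\big)=\epsilon(1+2\tr M).
\]
Substituting in (\ref{eq:pac}),
\[
\sum_{i=1}^n\big(1-e^{-\xi_i^TM\xi_i}\big)\le(e-1)m(2+2\tr M)+m\tr M+2m\le6m+5m\tr M .
\]
Each replaced example adds at most one to the sum. Taking $M=\tau^2B$, we conclude that on $\mathcal G$,
\begin{equation}\label{eq:mass}
D(B)\le7m+5m\tau^2\tr B\qquad\text{for all }B\succeq0 .
\end{equation}

\emph{Step 4: the final matrix.} Now let $A$ be the final matrix. If the loop exits in line 1, then $\|A\|\le4Q^2/n\le4\epsilon\tau^2$. Otherwise the rejected matrix $B'=B+\eta U$ has $D(B')>14m$, and (\ref{eq:mass}) implies $D(B')\le10m\tau^2\tr B'$. The matrices $A(B)$ decrease along the run, and each $U$ has trace one. Summing (\ref{eq:gain}) over all rounds, including the last, therefore gives $D(B')\ge n\|A\|\tr B'/16$. Together these inequalities yield $\|A\|\le160\epsilon\tau^2$.
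\end{proof}

\begin{proof}[Proof of Remark \ref{rmk:cost}]
In each round draw a fresh $d\times N$ standard Gaussian matrix $G$, and put $Y=A(B)^{q/2}G$ and $U=YY^T/\tr(YY^T)$. For a fixed vector $b\ne0$, the chi-square tail bound shows that $\|G^Tb\|^2/(N\|b\|^2)\in[2/3,4/3]$ except with probability $2e^{-N/72}$. Apply this to the vectors $A(B)^{q/2}x_i$ and to the $d$ columns of $A(B)^{q/2}$. When all these estimates hold, $U$ is admissible. By a union bound over rounds, $N=O(\log(2nd/\delta))$ suffices. A product of $A(B)$ with a vector costs $O(nd)$, so the numbers $x_i^TUx_i$ cost $O(ndqN)$. The rest of the round uses only these numbers and the current weights, and costs $O(n\log(2n))$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $\tau=\tau(m)$, $\xi=z/\tau$ and $u=(w-\bar w)/r$, so that $\|u\|\le1$. Define
\[
f=\frac{f_w}{sr\tau},\qquad \bar f(z)=\clip(f(z))\,I\{\|\xi\|^2\le m\}.
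\]
Then $|f(z)|\le|\ip{u}{\xi}|$. We split $\E f-n^{-1}\sum_ia_if(z_i)$ into four differences.

First, by the definition of $\tau$,
\[
\E f-\E\bar f\le\E(|f|-1)_++\Prob\{\|\xi\|^2>m\}\le2\epsilon .
\]

Second, let $Z=\sup_w(\E\bar f-n^{-1}\sum_i\bar f(z_i^\circ))$, which involves only the clean sample. For fixed $z$, the value $\bar f(z)$ is a $1$-Lipschitz function, vanishing at zero, of $\ip{u}{\xi}I\{\|\xi\|^2\le m\}$. By F2 and Jensen's inequality,
\[
\E Z\le2\sqrt{\E\big[\|\xi\|^2I\{\|\xi\|^2\le m\}\big]/n}\le2\sqrt{m\epsilon/n}=2\epsilon .
\]
Moreover $\E\bar f^2\le\E\Phi(\ip{u}{\xi})\le\epsilon$. By F1 with $t=km$, with probability at least $1-e^{-km}$,
\[
Z\le\big(4+\sqrt{2k}+8k/3\big)\epsilon\le9k\epsilon .
\]

Third, since $|\bar f|\le1$, Proposition \ref{prop:weights} gives
\[
\frac1n\sum_i\bar f(z_i^\circ)-\frac1n\sum_ia_i\bar f(z_i)\le\frac{2o+18m}{n}\le20\epsilon .
\]

Fourth, on $\mathcal G$ every example with $a_i>0$ has $\|z_i\|^2\le m\tau^2$, so
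\[
\frac1n\sum_ia_i\big(\bar f(z_i)-f(z_i)\big)\le\frac1{4n}\sum_ia_if(z_i)^2\le\frac{u^TAu}{4\tau^2}\le40\epsilon .
\]
The total is at most $71k\epsilon$. Multiply by $sr\tau$ and use $\epsilon\tau=\omega(m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\varepsilon_*=71s\omega(m)$, $r_t=\|\wh_{(t)}-w^*\|$ and
\[
\Exh(w)=\frac1n\sum_{i=1}^na_i\big(\varphi(\ip{w}{z_i})-\varphi(\ip{w^*}{z_i})\big).
\]
If $Q=0$, this function vanishes identically. Otherwise it is convex with Hessian at most $A\preceq I/\alpha$, and Algorithm 1 is projected gradient descent on it. By F3 with $u=\wh_{(t-1)}$ and with $u=w^*$, the sequence $\Exh(\wh_{(t)})$ is nonincreasing and
\begin{equation}\label{eq:descent}
\Exh(\wh_{(t)})\le\frac{r_{t-1}^2-r_t^2}{2\alpha},\qquad t\ge1 .
\end{equation}
On $\mathcal G$ we have $1/\alpha\le640\epsilon\tau(m)^2=\Lambda$. Summing (\ref{eq:descent}) gives $\Exh(\wh_{(T)})\le\Lambda r_0^2/(2T)$, which is also true when $Q=0$. Lemma \ref{lem:local} with $\bar w=w^*$, $r=\Delta$ and $k=1$ then proves (\ref{eq:slow}).

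For (\ref{eq:main}), set $r_*=16\varepsilon_*/\kappa$ and $b=\varepsilon_*r_*=16\varepsilon_*^2/\kappa$. Apply Lemma \ref{lem:local} at $\bar w=w^*$ with $r=2^jr_*$ and $k=j+1$, for every $j\ge0$. These events and $\mathcal G$ hold together except with probability
\[
2e^{-m}+\sum_{j\ge0}e^{-(j+1)m}\le4e^{-m}.
\]
If $\|w-w^*\|\le r_*$, then $\Ex(w)-\Exh(w)\le b$. If $w\in\W$ and $2^{j-1}r_*<\|w-w^*\|\le2^jr_*$ with $j\ge1$, then $j+1\le2^j$ and B1 give
\[
\Ex(w)-\Exh(w)\le4^j\varepsilon_*r_*=\frac\kappa4(2^{j-1}r_*)^2\le\frac12\Ex(w).
\]
In both cases,
\begin{equation}\label{eq:transfer}
\Ex(w)\le2\max\{\Exh(w),b\},\qquad w\in\W .
\end{equation}

Fix $T$. If $\Exh(\wh_{(T)})\le b$, which includes the case $Q=0$, then
\[
\Ex(\wh_{(T)})\le2b=32\cdot71^2\,s^2\omega(m)^2/\kappa\le Cs^2\omega(m)^2/\kappa .
\]
Otherwise $\Exh(\wh_{(t)})>b$ for all $t\le T$, by monotonicity. Then B1, (\ref{eq:transfer}) and (\ref{eq:descent}) give, for $1\le t\le T$,
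\[
\frac\kappa2r_t^2\le\Ex(\wh_{(t)})\le2\Exh(\wh_{(t)})\le\Lambda\big(r_{t-1}^2-r_t^2\big).
\]
The last step uses $r_{t-1}^2-r_t^2>0$, which follows from (\ref{eq:descent}). Hence $r_t^2\le(1+\kappa/(2\Lambda))^{-1}r_{t-1}^2$, and
\[
\Ex(\wh_{(T)})\le\Lambda r_{T-1}^2\le\Lambda\big(1+\kappa/(2\Lambda)\big)^{1-T}r_0^2 .
\]
This proves (\ref{eq:main}). The last assertion of the theorem is (\ref{eq:calib}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:profile}]
We first construct $P'$ and finitely many labelings, all with the same value $b=\|\E z\|\ge\omega^*/8$, that have the following property. For every $r>0$ and every learner with $\|\wh\|\le r$, one of the labelings gives
\begin{equation}\label{eq:miss}
\Prob\Big\{\ip{\wh}{\E z}\le\tfrac{31}{32}rb\Big\}>4e^{-k}.
\end{equation}

\emph{Case 1: $\omega(k)\le4\omega_1(k)$.} Take $P'=P$ and $\tau=\tau_1(k)$. Choose a unit $u$ with $\E\Phi(\ip{u}{x}/\tau)=k/n$. Let $\eta(x)=\frac12\clip(\ip{u}{x}/\tau)$, and consider the two labelings $\E[y\mid x]=\pm\eta(x)$. Their means $\E z$ are opposite. Since $t\clip(t)=\Phi(t)$,
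\[
b\ge\E\,\eta(x)\ip{u}{x}=\omega_1(k)/2\ge\omega^*/8 .
\]
We have $\eta^2\le1/4$ and $\E\eta^2\le k/(4n)$. By Jensen's inequality, the Hellinger affinity of one example is
\[
\E\sqrt{1-\eta^2}\ge\exp\big(-\tfrac23\E\eta^2\big)\ge e^{-k/(6n)}.
\]
By F4, one of the two labelings has $\Prob\{\ip{\wh}{\E z}\le0\}\ge\frac14e^{-k/3}$. This exceeds $4e^{-k}$ for $k\ge5$.

\emph{Case 2: $\omega(k)>4\omega_1(k)$.} Let $\ell+1$ be the smallest $m>k$ with $\omega(m)\le4\omega_1(m)$. By Proposition \ref{prop:modulus} it exists, and $k\le\ell<d$. Put $\tau=\tau_1(\ell)$. Then $\tau_2(\ell)>\tau>0$, which forces $\ell<n$. Since $\tau_1$ is nonincreasing, $\omega^*\le4\omega_1(\ell+1)\le8\omega_1(\ell)$.

Let $P'$ put mass $1/n$ on each of $\sqrt\ell\,\tau e_1,\dots,\sqrt\ell\,\tau e_\ell$, and the rest on $0$. For a unit $u$ we have $\E_{P'}\ip{u}{x}^2\le\ell\tau^2/n$ and $\E_{P'}|\ip{u}{x}|\le\ell\tau/n$. For every $t>0$, therefore,
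\[
\E_{P'}\Phi\big(\ip{u}{x}/t\big)\le\frac\ell n\,\Phi(\tau/t)\le\sup_{\|u'\|=1}\E_P\Phi\big(\ip{u'}{x}/t\big),
\]
where the second step is (\ref{eq:Phi}) applied to a direction attaining equality at $\tau_1(\ell)$. Similarly, $\tau<\tau_2(\ell)$ gives $\E_P\min\{\|x\|^2/(\ell\tau^2),1\}>\ell/n$, and so
\[
\E_{P'}\min\{\|x\|^2/t^2,1\}=\frac\ell n\min\{\ell\tau^2/t^2,1\}\le\E_P\min\{\|x\|^2/t^2,1\}.
\]
Thus $P'$ has no heavier tails than $P$.

Give atom $j$ the label $\varsigma_j\in\{-1,1\}$, and the origin the label $1$. Then $\E z=\sqrt\ell\,\tau\varsigma/n$ and $b=\omega_1(\ell)$. Draw the signs uniformly. Each atom is absent from the sample with probability $(1-1/n)^n\ge1/4$, so $\Prob\{\varsigma_j\wh_j\le0\}\ge1/8$. Consequently, with probability at least $1/15>4e^{-k}$, at least $\ell/16$ coordinates have $\varsigma_j\wh_j\le0$. In that event Cauchy--Schwarz gives $\ip{\wh}{\E z}\le\sqrt{15/16}\,rb\le\frac{31}{32}rb$. Some fixed $\varsigma$ therefore satisfies (\ref{eq:miss}).

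\emph{From (\ref{eq:miss}) to the risk.} By dominated convergence, $R_\varphi$ is continuously differentiable, with $\nabla R_\varphi(0)=\varphi'(0)\E z$. Put $G=|\varphi'(0)|b$. Since $\gamma\ge s$, we have $G\ge5sb/6$. Let $\W$ be the ball about $0$ of radius $r=G/(2\kappa)$. For large $\kappa$, each of the finitely many labelings satisfies $\|\nabla R_\varphi(w)-\nabla R_\varphi(0)\|\le G/128$ on $\W$.

In particular $g=\nabla R_\varphi(w^*)$ has norm at least $G/2$, so $w^*=-rg/\|g\|$. For $w\in\W$, convexity gives
\[
\Ex(w)\ge\ip{g}{w-w^*}=\frac{\|g\|}{r}\ip{w^*}{w^*-w}\ge\frac{\|g\|}{2r}\|w-w^*\|^2\ge\frac\kappa2\|w-w^*\|^2,
\]
which is B1. On $\W$, the risk differs from its linearization at $0$ by at most $rG/128$. On the event in (\ref{eq:miss}), it follows that
\[
\Ex(\wh)\ge\frac{rG}{32}-\frac{rG}{64}=\frac{G^2}{128\kappa}\ge c\,\frac{s^2(\omega^*)^2}{\kappa}.\qedhere
\]
\end{proof}

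\begin{proof}[Proof of Theorem \ref{thm:lower}]
We specify the law of $z$, take $y$ uniform and independent of $z$, and set $x=yz$. Put $h=2\sqrt{\kappa d}$ and $u_j=\gamma/h-w_j$, and let
\[
\W=\big\{w:\ 0\le hu_j\le\min\{s,\gamma/2\}\text{ for all }j\big\}.
\]
Take $\ell\in\{1,d\}$, $0<\pi\le1/2$ and $S\subseteq\{1,\dots,\ell\}$, and put $M=\sigma\sqrt\ell\,(2\pi)^{-1/p}$. Under $P_S$, let $z=he_j$ with probability $1/(2d)$ for each $j\le d$, let $z=-Me_j$ with probability $\pi/\ell$ for each $j\in S$, and let $z=0$ otherwise. For a unit vector $\theta$, Jensen's inequality gives
\[
\E|\ip{\theta}{z}|^p\le\tfrac12(4\kappa)^{p/2}+\pi M^p\ell^{-p/2}\le\sigma^p .
\]
Also $\E\|z\|^p\le h^p/2+\pi M^p\le(\sigma\sqrt d)^p$. So (\ref{eq:moments}) holds with $d_0=d$.

On $\W$ we have $w_j\ge\gamma/(2h)$. For small $\pi$, the margins $-Mw_j$ therefore lie where $\varphi$ is affine with slope $-L$, where $L=2\sqrt2s/3$. Hence
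\[
R_\varphi(w)=\text{const}+\sum_{j=1}^d\big(f(u_j)-t\,u_jI\{j\in S\}\big),\qquad
t=\frac{LM\pi}{\ell}=\frac{L\sigma(2\pi)^{1-1/p}}{2\sqrt\ell},
\]
with $f(u)=s^2\rho(hu/s)/(2d)$. We have $f(0)=f'(0)=0$, and $\kappa\le f''\le2\kappa$ on the range of $u_j$. In particular $R_\varphi$ is $\kappa$-strongly convex on $\W$.

For small $\pi$ the value $u_j=t/(2\kappa)$ is feasible, so a summand with $j\in S$ has minimum at most $-t^2/(4\kappa)$. It exceeds its minimum by at least $t^2/(8\kappa)$ if $u_j<t/(8\kappa)$. A summand with $j\notin S$ exceeds its minimum by at least $t^2/(128\kappa)$ if $u_j\ge t/(8\kappa)$. Let $\widehat S$ be the set of $j\le\ell$ for which the output has $u_j\ge t/(8\kappa)$. Then
\begin{equation}\label{eq:hamming}
\Ex(\wh)\ge\frac{L^2\sigma^2(2\pi)^{2-2/p}}{512\,\kappa}\cdot\frac{|S\triangle\widehat S|}{\ell}.
\end{equation}
Set $\pi=\max\{d,\log\delta^{-1},o\}/(4n)$. Choosing $c_0$ small makes $\pi$ as small as was required above. It remains to show that for some $S$, the last fraction in (\ref{eq:hamming}) is at least $1/8$ with probability above $\delta$. We distinguish which term attains the maximum.

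If it is $d$, take $\ell=d$ and draw $S$ uniformly. Changing the membership of one index changes the law of the sample by at most $n\pi/d=1/4$ in total variation. By F4, $\E|S\triangle\widehat S|\ge3d/8$. Hence $|S\triangle\widehat S|\ge d/8$ with probability at least $2/7>\delta$, and the same holds for some fixed $S$.

If it is $\log\delta^{-1}$, take $\ell=1$. The two sample laws have common mass $(1-\pi)^n\ge e^{-2\pi n}=\sqrt\delta$. By F4, one of them has $\Prob\{\widehat S\ne S\}\ge\sqrt\delta/2>\delta$.

If it is $o$, take $\ell=1$. Under $S=\{1\}$, the adversary replaces by zero the input of every example with $z=-Me_1$, provided there are at most $o$ of them. By Markov's inequality this is the case with probability at least $3/4$. The observed law is then within $1/4$ in total variation of the clean law under $S=\emptyset$. By F4, one of the two has $\Prob\{\widehat S\ne S\}\ge3/8>\delta$.

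Since $\pi\ge(d+\log\delta^{-1}+o)/(12n)$, the theorem follows.
\end{proof}

\end{document}
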